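# Limits of the uniform Bahadur expansion for quantile regression with generated variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step quantile regression can be analysed through a Bahadur expansion that is uniform in the first step parameter. We ask how large the first step class can be. Consider a linear quantile model with bounded continuous covariates, a non-zero slope and a non-degenerate Lipschitz joint density. Let the dependent variable be generated by an arbitrary nondecreasing transformation in a small uniform neighbourhood of the true one. On the root-$n$ scale, the uniform estimation error has exact order $(\log n)^{3/4}$, and the uniform Bahadur remainder has exact order $(\log\log n)^{3/4}$. No other approximation by a sum of functions of single observations has a remainder of smaller order. For general generated variables and a regular second step, the remainder vanishes when the sup-norm entropy of the class is $o(\epsilon^{-1}(\log\log(1/\epsilon))^{-2})$. A class of increasing transformations shows that $o$ cannot be replaced by $O$. If the expansion is needed only at a root-$n$ consistent first step, and the population coefficient and Hessian are Lipschitz in that step, the threshold becomes $o(1/\epsilon)$ and is sharp in the same sense.

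## 1 Introduction

The variables entering a quantile regression are often produced by an earlier estimation step. Bhattacharya (2020) studies the resulting generated quantile regression (GQR) estimator, allowing both the covariates and the dependent variable to depend on a first step parameter $\theta$. Her main tool is a Bahadur expansion with remainder $O_{\mathbb P}(n^{-1/4}\log^{3/4}n)$, uniformly over quantile levels and over a compact finite dimensional set of $\theta$. One of her examples is the Box–Cox transformation. Transformations can also be estimated without a functional form (Horowitz, 1996; Chen, 2002). It is therefore natural to ask whether the expansion survives for all monotone transformations and, if not, where it stops.

For finite dimensional index sets the order of the remainder is well understood. It is $n^{-1/4}\log^{1/2}n$ for the sample quantile process (Bahadur, 1966; Kiefer, 1970). Ahidar-Coutrix & Berthet (2016) extend Kiefer's bound to directional quantiles, and Ahidar-Coutrix (2026) shows that the dimension of the set of directions affects only the constant.

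For infinite dimensional first steps, the literature gives sufficient conditions of Donsker type; see Akritas & Van Keilegom (2001) and Chen, Linton & Van Keilegom (2003). In their central limit theorem for quantile regression with a generated control variable, Chernozhukov, Fernández-Val & Kowalski (2015, Assumption 4) approximate a root-$n$ consistent first step by a class with sup-norm entropy $O(\epsilon^{-1}\log^{-4}(1/\epsilon))$. Van der Vaart & Wellner (2007) use weak convergence of the first step in place of an entropy condition.

Monotone transformations lead to lower layers in the plane, which do not form a Donsker class (Dudley, 1982). This does not settle the question, because the remainder is a difference of two terms and can vanish while both diverge. We are not aware of earlier work locating the boundary for the remainder.

This paper gives three results. All the lower bounds hold in every linear quantile model with bounded continuous covariates, a non-zero slope and a non-degenerate Lipschitz joint density (Assumption 2).

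First, over the nondecreasing transformations uniformly close to the true one, the normalised estimation error has exact order $(\log n)^{3/4}$ and the remainder has exact order $(\log\log n)^{3/4}$. The expansion therefore fails. It fails already at one quantile level and for bi-Lipschitz transformations, and no change of influence function or centring repairs it.

Second, for any regular second step (Assumption 1), the uniform remainder vanishes when the covering numbers of the first step class satisfy
$$\log N(\epsilon,\Theta)=o\big(\epsilon^{-1}(\log\log(1/\epsilon))^{-2}\big).$$
The statement is false with $O$ in place of $o$. The condition admits classes over which the estimator is not uniformly root-$n$ consistent.

Third, suppose that the expansion is needed only at a root-$n$ consistent first step, and that the population coefficient and Hessian are Lipschitz in $\theta$. Then entropy $o(1/\epsilon)$ suffices, and entropy $O(1/\epsilon)$ does not.

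The exponent $3/4$ comes from the up-right matching theorem of Shor (1986), Leighton & Shor (1989) and Rhee & Talagrand (1988), which we use as a cited result. The order of the estimation error is essentially that theorem transferred to quantile regression. Our upper bounds also use convexity, as in Hjort & Pollard (2011), and truncated chaining, as in Birgé & Massart (1993). Choosing bumps cell by cell goes back to Bakhvalov (1959), and doing so over many scales to Dudley (1982) and Shor (1986). The additional difficulty here is that the remainder involves the region between the true and the estimated quantile surfaces, and both surfaces move when the transformation changes.

Section 2 sets out the framework and the examples. Section 3 states the results and Section 4 applies them to the examples. The longer proofs are in two appendices.

## 2 Quantile regression with a class of generated variables

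Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$. Each element $\theta$ of a set $\Theta$ defines a dependent variable $Y(\theta)$ and covariates $X(\theta)\in\mathbb R^d$, both measurable functions of $Z$. Put
$$\|\theta-\tilde\theta\|=\sup_Z\big\{|Y(\theta)-Y(\tilde\theta)|+\|X(\theta)-X(\tilde\theta)\|\big\},$$
and let $N(\epsilon,\Theta)$ be the number of $\epsilon$-balls needed to cover $\Theta$. Quantile levels range over a compact interval $\mathcal T\subset(0,1)$, and $\tau_0\in\mathcal T$ is a fixed level.

**First step.** An element $\hat\theta\in\Theta$ is selected, possibly from the same sample.

**Second step.** With $\rho_\tau(t)=t(\tau-\mathbb I(t<0))$, let
$$\hat\beta(\tau;\theta)\in\arg\min_\beta\sum_{i=1}^n\rho_\tau\big(Y_i(\theta)-X_i(\theta)'\beta\big)\tag{2.1}$$
be any measurable selection. The GQR estimator is $\hat\beta(\tau;\hat\theta)$. The population coefficient $\beta(\tau;\theta)$ minimises $\mathbb E[\rho_\tau(Y(\theta)-X(\theta)'\beta)-\rho_\tau(Y(\theta))]$.

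### 2.1 Motivating examples

#### 2.1.1 Parametric first steps

Suppose that the generated variables are uniformly Lipschitz in a parameter from a compact Euclidean set. Then $\log N(\epsilon,\Theta)=O(\log(1/\epsilon))$. An example is the Box–Cox family for an outcome bounded away from zero and infinity.

#### 2.1.2 Monotone transformations

Let $Y$ be the outcome on a scale where its conditional quantiles given a bounded $X$ are $X'\beta(\tau)$. A candidate transformation $g$ generates $Y(g)=g(Y)$ and $X(g)=X$, so that $\|g-\tilde g\|$ is the sup-norm distance. The true transformation is $g_0(y)=y$. This is only a normalisation: if $Y=\Lambda_0(Y^*)$ for a raw outcome $Y^*$, a candidate $\Lambda$ corresponds to $g=\Lambda\circ\Lambda_0^{-1}$.

Fix an integer $K$ with $|X'\beta(\tau)|\le K-3$ on $\mathcal T$, and put $I=[-K,K]$. For a small $\kappa>0$ define
$$\mathcal M=\{g \text{ nondecreasing}:\ \|g-g_0\|\le\kappa\},$$
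$$\mathcal L=\{g\in\mathcal M:\ g-g_0\text{ is $\kappa$-Lipschitz and vanishes outside }I\}.$$
Members of $\mathcal M$ may have jumps and flat parts. Members of $\mathcal L$ have slopes between $1-\kappa$ and $1+\kappa$.

#### 2.1.3 Smoother transformations

For $s>1$, let $\mathcal H_s$ consist of the $g\in\mathcal L$ for which $g-g_0$ has Hölder norm of order $s$ at most one. For $q\ge1$, let $\mathcal Z_q$ consist of the $g\in\mathcal L$ satisfying the Zygmund type condition
$$|g(y+t)-2g(y)+g(y-t)|\le t\,(\log\log(1/t))^{-q},\qquad y\in\mathbb R,\quad 0<t\le1/16 .$$

## 3 Asymptotic analysis

Write
$$m(Z;\tau,\beta,\theta)=X(\theta)\{\mathbb I(Y(\theta)\le X(\theta)'\beta)-\tau\},\qquad M(\tau,\beta,\theta)=\mathbb E\,m(Z;\tau,\beta,\theta).$$
The first assumption is used for the general upper bounds and the second for the transformation classes.

**Assumption 1 (Regular second step).** There are constants $r,c_0,C_0>0$ and symmetric matrices $H(\tau;\theta)$ with eigenvalues in $[c_0,C_0]$ such that the following holds on $\mathcal T\times\Theta$. Both $\|X(\theta)\|$ and $\|\beta(\tau;\theta)\|$ are at most $C_0$, and for $\|\beta-\beta(\tau;\theta)\|\le r$ and $t>0$,
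$$\begin{gathered}\mathbb P(|Y(\theta)-X(\theta)'\beta|\le t)\le C_0t,\\ \|M(\tau,\beta,\theta)-H(\tau;\theta)(\beta-\beta(\tau;\theta))\|\le C_0\|\beta-\beta(\tau;\theta)\|^2.\end{gathered}\tag{3.1}$$

**Assumption 2 (Transformation model).** $X=(1,V')'$, where $V\in\mathbb R^{d-1}$ is bounded and $d\ge2$.

(i) $Z=(Y,V)$ has a bounded Lipschitz density $f$ on $\mathbb R^d$.

(ii) $\mathbb P(Y\le X'\beta(\tau)\mid X)=\tau$ on $\mathcal T$, with $\beta(\cdot)$ continuous. For each $\tau\in\mathcal T$, the coefficient vector of $V$ is non-zero, and $f(x'\beta(\tau),v)>0$ for some $x=(1,v')'$.

Assumption 1 asks for a bounded residual density and a well conditioned, smooth population score. Assumption 2 holds, for instance, when $Y=V+\varepsilon$ with $V$ triangular and $\varepsilon$ an independent normal error. The next proposition links the two.

**Proposition 1.** *Under Assumption 2, for all sufficiently small $\kappa$, the class $\mathcal M$ satisfies Assumption 1. Moreover, $\beta(\tau;g)$ and $H(\tau;g)$ are Lipschitz in $g\in\mathcal M$, uniformly in $\tau$.*

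The proof is in Appendix 1. Whenever Assumption 2 is in force, $\kappa$ is a fixed, sufficiently small constant. How small depends on the law of $Z$, on $\mathcal T$ and on $\tau_0$.

Define
$$\nu_n(\tau,\beta,\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{m(Z_i;\tau,\beta,\theta)-M(\tau,\beta,\theta)\},\qquad \hat S(\tau;\theta)=\nu_n(\tau,\beta(\tau;\theta),\theta).$$
As in Bhattacharya (2020), the Bahadur remainder is
$$\hat{\mathcal E}(\tau;\theta)=\sqrt n\{\hat\beta(\tau;\theta)-\beta(\tau;\theta)\}+H^{-1}(\tau;\theta)\hat S(\tau;\theta).\tag{3.2}$$

**Heuristics.** For a monotone $g$, the score counts the points $(Y_i,X_i'\beta)$ above a monotone curve. A corridor of width $\delta$ around the curve consists of about $1/\delta$ squares, each with about $n\delta^2$ points. By the matching theorem, bending the curve inside the corridor changes $\nu_n$ by about $\log^{3/4}(\sqrt n\delta)$. Taking $\delta$ of order one gives an estimation error $w\approx n^{-1/2}\log^{3/4}n$.

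The remainder compares two curves a distance $w$ apart. At scales below $w$ they meet different observations, so their fluctuations do not cancel. This suggests a remainder of order $\log^{3/4}(\sqrt nw)\approx(\log\log n)^{3/4}$.

The lower bound is proved in the same two stages. A coarse perturbation of $g$ separates the curves, and a fine perturbation then exploits the observations near them. Each bump is paired with its negative, so that the fine perturbation barely moves the regression coefficients.

To state the bounds, let $\mathcal I=\{(\tau,\beta,\theta):\|\beta-\beta(\tau;\theta)\|\le r\}$ and $\Omega_n=\sup_{\mathcal I}\|\nu_n\|$. Put
$$\omega_n(\delta)=\sup\|\nu_n(\tau,\beta,\theta)-\nu_n(\tau,\tilde\beta,\tilde\theta)\|+n^{-1/2}\sup_{\mathcal I}\#\{i:Y_i(\theta)=X_i(\theta)'\beta\},$$
where the first supremum is over pairs in $\mathcal I$ with $\|\beta-\tilde\beta\|\le\delta$ and $\|\theta-\tilde\theta\|\le\delta$. The second term is needed because a rich first step can produce many zero residuals.

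An *entropy bound* is a finite nonincreasing function $h$ on $(0,1]$ with $h(\epsilon)\ge\max\{\log N(\epsilon,\Theta),\log(e/\epsilon)\}$. Given one, set
$$\Gamma_n(\delta)=\int_0^\delta\min\{n,\ h(\epsilon)/\epsilon\}^{1/2}\,d\epsilon.\tag{3.3}$$
This function is concave. If $\epsilon h(\epsilon)\le\eta^2$ on $(0,\delta]$, then
$$\Gamma_n(\delta)\le\eta\{1+\log_+(\sqrt n\delta/\eta)\}.\tag{3.4}$$
We write w.p.a.1 for "with probability approaching one".

**Proposition 2.** *(i) Under Assumption 1, with an entropy bound $h$, $\Omega_n=O_{\mathbb P}(\Gamma_n(1))$. Also $\omega_n(\delta_n)=O_{\mathbb P}(\Gamma_n(\delta_n))$ whenever $\delta_n\le1$ and $h(\delta_n)\le n\delta_n$.*

*(ii) Under Assumption 2, with $\Theta=\mathcal M$, there is a constant $C$ such that for every sequence $\delta_n\ge n^{-1/2}$, w.p.a.1,*
$$\Omega_n\le C\log^{3/4}n,\qquad \omega_n(\delta_n)\le C\log^{3/4}(e+\sqrt n\delta_n).$$

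The lower bounds apply to every linearisation. For a class $\Theta$ of transformations, let
$$p_n(\Theta,t)=\sup\ \mathbb P\Big(\sup_{g\in\Theta}\Big\|\sqrt n\hat\beta(\tau_0;g)-\sum_{i=1}^nT_{ni}(Z_i,g)\Big\|\le t\Big).$$
The outer supremum is over all measurable functions $T_{ni}(\cdot,g)$. They may depend on the law of $Z$ and need not have moments.

**Proposition 3.** *Under Assumption 2:*

*(i) $p_n(\mathcal L,\ c(\log\log n)^{3/4})\to0$ for some $c>0$.*

*(ii) For each $q\ge1$, $p_n(\mathcal Z_q,\ c(\log\log n)^{1-q/2})\to0$ for some $c>0$.*

*(iii) For each $s>1$, $\lim_{c\downarrow0}\limsup_n p_n(\mathcal H_s,\ cn^{-(s-1)/(4s)})=0$.*

Propositions 2 and 3 are proved in Appendix 1. They lead to the main results.

**Theorem 1 (Monotone transformations).** *Under Assumption 2, let $\mathcal L\subset\Theta\subset\mathcal M$. There are constants $0<c<C$ such that, w.p.a.1,*
$$c\,(\log n)^{3/4}\le\sup_{\mathcal T\times\Theta}\sqrt n\,\|\hat\beta(\tau;g)-\beta(\tau;g)\|\le C(\log n)^{3/4},$$
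$$c\,(\log\log n)^{3/4}\le\sup_{\mathcal T\times\Theta}\|\hat{\mathcal E}(\tau;g)\|\le C(\log\log n)^{3/4}.$$
*Both lower bounds hold with $\mathcal T$ replaced by $\{\tau_0\}$.*

**Proof of Theorem 1.** Apply Lemma 1 of Appendix 1 with $a=C\log^{3/4}n$. Both upper bounds then follow from Proposition 2-(ii). The statistic $\sqrt n\beta(\tau_0;g)-H^{-1}(\tau_0;g)\hat S(\tau_0;g)$ is a sum of functions of single observations, so Proposition 3-(i) gives the second lower bound. The first follows from Theorem 3-(iii) below with $\delta_n=\kappa$, because $\sqrt n\{\hat\beta(\tau_0;g_0)-\beta(\tau_0)\}=O_{\mathbb P}(1)$. $\square$

**Theorem 2 (Entropy threshold).** *(i) Under Assumption 1, with an entropy bound $h$,*
$$\sup_{\mathcal T\times\Theta}\|\hat{\mathcal E}(\tau;\theta)\|=O_{\mathbb P}\big(\Gamma_n(\Gamma_n(1)/\sqrt n)\big).$$

*(ii) Under Assumption 1, this supremum is $o_{\mathbb P}(1)$ whenever*
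$$\epsilon\,(\log\log(1/\epsilon))^2\log N(\epsilon,\Theta)\to0\qquad\text{as }\epsilon\to0.\tag{3.5}$$

*(iii) Under Assumption 2, the class $\mathcal Z_2$ satisfies Assumption 1 and the left side of (3.5) stays bounded as $\epsilon\to0$. Yet $\sup_{g\in\mathcal Z_2}\|\hat{\mathcal E}(\tau_0;g)\|\ge c$ w.p.a.1, for some $c>0$.*

**Proof of Theorem 2.** (i) Put $\delta_n=\Gamma_n(1)/\sqrt n$, which tends to zero by dominated convergence. For large $n$ we have $h(\delta_n)\le n\delta_n$. Otherwise the integrand in (3.3) would equal $\sqrt n$ on $(0,\delta_n]$, giving $\Gamma_n(1)>\sqrt n\delta_n$.

By concavity, $\Gamma_n(D\delta_n)\le D\Gamma_n(\delta_n)$ for $D\ge1$, and $\Gamma_n(1)^2/\sqrt n=\delta_n\Gamma_n(1)\le\Gamma_n(\delta_n)$. Now use Proposition 2-(i) and Lemma 1, with $a$ a large multiple of $\Gamma_n(1)$.

(ii) Take $h(\epsilon)=\log N(\epsilon,\Theta)+\log(e/\epsilon)$. By (3.4), $\Gamma_n(1)=O(\log n)$. Hence $\eta_n^2=\sup_{\epsilon\le\delta_n}\epsilon h(\epsilon)$ is $o((\log\log n)^{-2})$. A second use of (3.4) gives
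$$\Gamma_n(\delta_n)\le\eta_n\{C+\log\log n+\log(1/\eta_n)\}\to0.$$

(iii) Combine Proposition 1, Lemma 4 of Appendix 1 and Proposition 3-(ii). $\square$

The last theorem concerns the expansion at an estimated first step.

**Theorem 3 (Two-step estimator).** *(i) Let Assumption 1 hold, with $\beta(\tau;\theta)$ and $H(\tau;\theta)$ Lipschitz in $\theta$ uniformly in $\tau$. Suppose that $\epsilon\log N(\epsilon,\Theta)\to0$ and that $\|\hat\theta-\theta_0\|=O_{\mathbb P}(n^{-1/2})$ for some $\theta_0\in\Theta$. Then, uniformly in $\tau$,*
$$\sqrt n\{\hat\beta(\tau;\hat\theta)-\beta(\tau;\hat\theta)\}=-H^{-1}(\tau;\theta_0)\hat S(\tau;\theta_0)+o_{\mathbb P}(1).\tag{3.6}$$

*Under Assumption 2 there are constants $c,K_0>0$ such that the following holds for every sequence $K_0n^{-1/2}\le\delta_n\le\kappa$, with $\sigma_n=\log^{3/4}(\sqrt n\delta_n)$.*

*(ii) $\sqrt n\|\hat\beta(\tau;g)-\beta(\tau;g)\|=O_{\mathbb P}(\sigma_n)$, uniformly over $\tau\in\mathcal T$ and $g\in\mathcal M$ with $\|g-g_0\|\le\delta_n$.*

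*(iii) There is a sample dependent $\hat g\in\mathcal L$ with $\|\hat g-g_0\|\le\delta_n$ and $\sup_\tau\sqrt n\|\beta(\tau;\hat g)-\beta(\tau)\|\to0$, such that*
$$\sqrt n\,\|\hat\beta(\tau_0;\hat g)-\hat\beta(\tau_0;g_0)\|\ge c\,\sigma_n\qquad\text{w.p.a.1}.$$

The proof is in Appendix 1.

**Remark 1.** The class $\mathcal L$ has entropy $O(1/\epsilon)$. Part (iii) with $\delta_n=K_0n^{-1/2}$ therefore shows that (3.6) can fail when $\epsilon\log N(\epsilon,\Theta)$ is merely bounded. If $\sqrt n\delta_n\to\infty$, however slowly, root-$n$ consistency of the second step can be lost, although the first step has a negligible effect on the population coefficient.

**Remark 2.** The transformation $\hat g$ is chosen adversarially, using $g_0$. It shows what cannot be deduced from a convergence rate and monotonicity alone. We do not claim that the usual transformation estimators behave in this way.

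**Remark 3.** The two thresholds are the best possible among conditions on the order of the entropy. A particular class with larger entropy may still admit the expansion.

## 4 Examples revisited

### 4.1 Parametric first steps

With $h(\epsilon)=C\log(e/\epsilon)$ we have $\Gamma_n(\delta)\le C\{\delta\log(e/\delta)\}^{1/2}$. Under Assumption 1 the remainder is thus $O_{\mathbb P}(n^{-1/4}\log^{1/2}n)$. This is Kiefer's rate, and it is smaller by a factor $\log^{1/4}n$ than the bound in Bhattacharya (2020, Proposition 2-(i)).

### 4.2 Smoother transformations

Let Assumption 2 hold. For $\mathcal H_s$ one can take $h(\epsilon)=C\epsilon^{-1/s}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Then
$$\Gamma_n(\delta)\le C\delta^{(s-1)/(2s)},\tag{4.1}$$
and the remainder is $O_{\mathbb P}(n^{-(s-1)/(4s)})$.

For $\mathcal Z_q$, take $h(\epsilon)=\log N(\epsilon,\mathcal Z_q)+\log(e/\epsilon)$ and put $\eta_n=(\log\log n)^{-q/2}$. By Lemma 4, $\epsilon h(\epsilon)$ is bounded, and it is at most $C\eta_n^2$ for $\epsilon\le n^{-1/4}$. By (3.4), $\Gamma_n(1)=O(\log n)$ and
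$$\Gamma_n(\delta)\le C\eta_n\{1+\log_+(\sqrt n\delta/\eta_n)\},\qquad\delta\le n^{-1/4}.\tag{4.2}$$
The remainder is therefore $O_{\mathbb P}(\eta_n\log\log n)$, which vanishes for $q>2$. Step 3 in the proof of Proposition 3 shows that the estimator is nevertheless not uniformly root-$n$ consistent over $\mathcal Z_q$.

### 4.3 Monotone transformations

Theorem 2 would give only $O_{\mathbb P}(\log\log n)$ for $\mathcal L$, and $\mathcal M$ is not totally bounded. These classes need Theorem 1. Together with Proposition 3, we obtain the following exact orders in probability under Assumption 2. None can be lowered by another linearisation.

| First step class | Uniform Bahadur remainder |
|---|---|
| $\mathcal H_s$, $s>1$ | $n^{-(s-1)/(4s)}$ |
| $\mathcal Z_q$, $q\ge1$ | $(\log\log n)^{1-q/2}$ |
| $\mathcal L$ or $\mathcal M$ | $(\log\log n)^{3/4}$ |

## 5 Conclusion

For a regular second step, the uniform Bahadur expansion extends from parametric first steps to every class satisfying (3.5), and this order of entropy cannot be increased. In the transformation model, monotone transformations lie just beyond the boundary, with a remainder of order $(\log\log n)^{3/4}$. We have not determined whether the suprema in Theorem 1, divided by their orders, converge to constants. Our lower bounds use a generated dependent variable, and analogous bounds with only generated covariates remain to be worked out.

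## Appendix 1. Proof section

**Notations.** Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are for $n$ large. $\mathbb G_n$ is the empirical process, $\varepsilon_i$ are independent random signs, and $e_1=(1,0,\dots,0)'$. Probabilities are outer probabilities where necessary. The upper bounds in Theorems 1 and 2 and Section 4 do not rely on Proposition 3 or Theorem 3, so they may be used in those proofs.

Besides symmetrisation, the contraction principle and Bernstein's maximal inequality (van der Vaart & Wellner, 1996; Ledoux & Talagrand, 1991), we use two published results.

*Up-right matching* (Shor, 1986; Leighton & Shor, 1989; Rhee & Talagrand, 1988). Let $\xi_1,\dots,\xi_k$ be i.i.d. uniform on the unit square. Let
$$u(k)=\mathbb E\max_A\sum_{i\le k}\varepsilon_i\mathbb I(\xi_i\in A),$$
where $A$ ranges over the upper sets of the coordinatewise order. Then, for $k\ge2$,
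$$c\sqrt k\log^{3/4}k\le u(k)\le C\sqrt k\log^{3/4}k.\tag{A1.1}$$
By Hall's theorem, $2u(k)$ is the expected number of unmatched points in a maximum up-right matching, which is the usual form of the statement.

*Talagrand's inequality* (Klein & Rio, 2005, Theorems 1.1 and 1.2). Let $W=\sup_t\sum_i\xi_{it}$ over a countable set. Suppose that the centred processes $\xi_{i\cdot}$ are independent, $|\xi_{it}|\le\bar a$ and $\sum_i\mathbb E\xi_{it}^2\le\bar v$. Then for $z>0$, with probability at least $1-2e^{-z}$,
$$\tfrac12\mathbb EW-C(\sqrt{\bar vz}+\bar az)\le W\le2\mathbb EW+C(\sqrt{\bar vz}+\bar az).\tag{A1.2}$$
When we apply this to all nondecreasing $g$, the supremum can be restricted to rational step functions.

**Lemma 1.** *Let Assumption 1 hold and fix $(\tau,\theta)$. Let $a>0$ and $\varrho=4a/(c_0\sqrt n)\le\min\{r,c_0/(2C_0)\}$. Suppose that $\|\nu_n(\tau,\beta,\theta)\|\le a$ whenever $\|\beta-\beta(\tau;\theta)\|\le\varrho$. Then $\hat\beta=\hat\beta(\tau;\theta)$ satisfies $\|\hat\beta-\beta(\tau;\theta)\|\le\varrho$ and*
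$$\big\|\sqrt nH(\tau;\theta)\{\hat\beta-\beta(\tau;\theta)\}+\nu_n(\tau,\hat\beta,\theta)\big\|\le C\{\omega_n(0)+a^2/\sqrt n\}.\tag{A1.3}$$
*Consequently $\|\hat{\mathcal E}(\tau;\theta)\|\le C\{\omega_n(\varrho)+a^2/\sqrt n\}$.*

**Proof of Lemma 1.** The vector $\sum_im(Z_i;\tau,\beta,\theta)$ is a subgradient of the convex criterion in (2.1). On the sphere of radius $\varrho$ about $\beta(\tau;\theta)$, its outward component is at least $n(c_0\varrho-C_0\varrho^2-a/\sqrt n)>0$. So no minimiser lies outside the sphere.

Zero is a subgradient at $\hat\beta$. Two subgradients there differ by at most $C_0$ times the number of zero residuals. Hence
$$\|\sqrt nM(\tau,\hat\beta,\theta)+\nu_n(\tau,\hat\beta,\theta)\|\le C_0\omega_n(0),$$
and (3.1) gives (A1.3). The last claim follows from the definition of $\omega_n$. $\square$

**Proof of Proposition 1.** Let $B_\tau$ be the closed ball of radius $2r$ about $\beta(\tau)$, and let $B=\bigcup_\tau B_\tau$. For small $r$, every $\beta\in B$ has $|X'\beta|\le K-2$ and a slope vector bounded away from zero. Put
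$$F(y,\beta)=\int x\,\mathbb I(x'\beta\ge0)f(y,v)\,dv,\qquad x=(1,v')'.$$
On a ball of fixed radius about any point of $B+\mathbb Re_1$, the coefficient $b_j$ of some coordinate $v_j$ is bounded away from zero. Differentiating the limit of integration in $v_j$ gives
$$\dot F(y,\beta):=\frac{\partial F(y,\beta)}{\partial\beta'}=\frac1{|b_j|}\int xx'f(y,v)\,dv_{-j},$$
where $v_j$ solves $x'\beta=0$. The function $xx'f(y,v)$ is bounded and Lipschitz, and it vanishes for large $\|v\|$. So $\dot F$ vanishes when the intercept is large in absolute value, and it is bounded and Lipschitz on $\mathbb R\times(B+\mathbb Re_1)$. In particular, for $\beta\in B$, the density $\dot F_{11}(y,\beta-te_1)$ of $(Y,X'\beta)$ at $(y,t)$ is bounded by a constant $C_1$.

For $\|g-g_0\|\le1$,
$$M(\tau,\beta,g)=\int F(y,\beta-g(y)e_1)\,dy-\tau\mathbb EX.\tag{A1.4}$$
For $y\notin I$ the integrand does not depend on $g$ or on $\beta\in B$. Thus $M$ and its symmetric Jacobian $\int_I\dot F(y,\beta-g(y)e_1)dy$ are Lipschitz in $(\beta,g)$.

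At $(\beta(\tau),g_0)$ we have $M=0$, and the Jacobian equals $\int xx'f(x'\beta(\tau),v)dv$. This matrix is continuous in $\tau$, and it is positive definite because the density is positive on an open set of $v$. For small $r$ and $\kappa$, the Jacobian therefore has eigenvalues at least some $c_0>0$ on $B_\tau\times\mathcal M$, for all $\tau$.

Reduce $\kappa$ so that $\|M(\tau,\beta(\tau),g)\|<c_0r$ on $\mathcal T\times\mathcal M$. The convex population criterion has gradient $M$, so it has a unique minimiser $\beta(\tau;g)$, within $r$ of $\beta(\tau)$. Strong convexity on $B_\tau$ gives
$$\|\beta(\tau;g)-\beta(\tau;\tilde g)\|\le c_0^{-1}\sup_{\beta\in B_\tau}\|M(\tau,\beta,g)-M(\tau,\beta,\tilde g)\|.\tag{A1.5}$$
Let $H(\tau;g)$ be the Jacobian at $\beta(\tau;g)$. The Lipschitz claims and the second inequality in (3.1) follow. For the first inequality, note that $|g(Y)-X'\beta|\le t\le1$ forces $Y\in I$, and use the density bound $C_1$. $\square$

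**Proof of Proposition 2-(i).** Give $\mathcal I$ the maximum of the three distances and put $h_j=h(2^{-j-1})$. For $j\ge0$ there is a $2^{-j}$-net of $\mathcal I$, contained in $\mathcal I$, with at most $e^{Ch_j}$ points. Let $\pi_j$ map each point to a nearest net point.

Suppose that $\iota=(\tau,\beta,\theta)$ and $\tilde\iota$ are within $\epsilon\le3$. Then both $\|m(Z;\iota)-m(Z;\tilde\iota)\|$ and the indicator of a zero residual at $\tilde\iota$ are bounded by
$$\Phi_{\iota,\epsilon}=C\epsilon+C\,\mathbb I(|Y(\theta)-X(\theta)'\beta|\le C\epsilon).$$
The first two moments of $\Phi_{\iota,\epsilon}$ are at most $C\epsilon$.

Let $J$ be the largest $j$ with $h_j\le n2^{-j}$, and put $a_j=(2^{-j}h_j)^{1/2}$. For $j\le J$, consider $e^{Ch_j}$ uniformly bounded functions with second moments at most $C2^{-j}$. By Bernstein's inequality, the expected maximum of $|\mathbb G_n|$ over them is at most $C(a_j+h_j/\sqrt n)\le Ca_j$.

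Fix $k\le J$. Apply this bound to the links $m(\cdot;\pi_j\iota)-m(\cdot;\pi_{j-1}\iota)$ for $k<j\le J$, and to pairs in the $k$th net within $3\cdot2^{-k}$. The last link, from $\pi_J\iota$ to $\iota$, and the normalised count of zero residuals are each at most $|\mathbb G_n\Phi|+2\sqrt n\,\mathbb E\Phi$, with $\Phi=\Phi_{\pi_J\iota,2^{-J}}$. Applying the bound to these envelopes as well gives
$$\mathbb E\,\omega_n(2^{-k})\le C\Big(\sum_{j=k}^Ja_j+\sqrt n\,2^{-J}\Big)\le C\,\Gamma_n(2^{-k-1}).$$
For the last inequality, the interval $[2^{-j-2},2^{-j-1}]$ contributes at least $a_j/4$ to (3.3), while $h(\epsilon)>n\epsilon$ for $\epsilon\le2^{-J-2}$.

If $h(\delta_n)\le n\delta_n$, then $\delta_n>2^{-J-2}$. The largest $k\le J$ with $2^{-k}\ge\delta_n$ then has $2^{-k-1}\le2\delta_n$, and concavity gives the bound for $\omega_n(\delta_n)$. Chaining from $k=0$, and adding the maximum over the initial net, gives the bound for $\Omega_n$. $\square$

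**Proof of Proposition 2-(ii).** Let $\delta_0=\min\{1/2,C_1^{-1/2}\}$ and take $\kappa\le\delta_0$. Suppose first that $\delta=\delta_n\le\delta_0$. Put
$$\Lambda=\log^{3/4}(e+\sqrt n\delta),\qquad \bar m(\beta,g)=X\,\mathbb I(g(Y)\le X'\beta).$$
Let $B_n\subset B$ be an $n^{-1}$-net with $O(n^d)$ points.

*Step 1. One square.* Let $Q$ be an axis-parallel square of side $\delta$ and let $b\in B$. We claim that
$$\mathbb E\sup_{g\text{ nondecreasing}}\big\|\mathbb G_n[\mathbb I_Q(Y,X'b)\,\bar m(b,g)]\big\|\le C\delta\Lambda.$$
Symmetrise, and remove the bounded weights $X$ coordinatewise by contraction. The density of $(Y,X'b)$ is at most $C_1$, and $C_1\delta^2\le1$. We may therefore add fictitious points, with their own signs, so that each index $i$ supplies a uniform point of $Q$ with probability $C_1\delta^2$. By Jensen's inequality this can only increase the expected supremum.

The sets $\{(y,t):g(y)\le t\}$ are upper sets after reflecting $y$. The left side is thus at most $Cn^{-1/2}\mathbb Eu(\xi)$, where $\xi$ is binomial with parameters $n$ and $C_1\delta^2$. By (A1.1), $u(k)\le C\sqrt n\delta\Lambda\{1+k/(n\delta^2)\}$ for all $k$. This proves the claim.

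*Step 2. Corridors.* Let $g\in\mathcal M$ and $j_k=\lfloor g(k\delta)/\delta\rfloor$. On each interval $[k\delta,(k+1)\delta)$ that meets $I$, put $g^-=(j_k-1)\delta$ and $g^+=(j_{k+1}+2)\delta$. Elsewhere put $g^\pm=g_0$.

By telescoping, the corridor $D=\{(y,t):g^-(y)\le t<g^+(y)\}$ consists of at most $C/\delta$ squares. The sequence $(j_k)$ is nondecreasing, with $O(1/\delta)$ terms and possible values, so there are at most $e^{C/\delta}$ corridors. For every $\tilde g$ with $\|\tilde g-g\|\le\delta$ and every $b\in B$,
$$\bar m(b,\tilde g)=\bar m(b,g^+)+\mathbb I_D(Y,X'b)\,\bar m(b,\tilde g).$$

By Step 1, the supremum of $\|\mathbb G_n\|$ of the last term over nondecreasing $\tilde g$ has mean at most $C\Lambda$. The variances are at most $C\delta$. The differences $\bar m(b,g^+)-\bar m(\tilde b,g^+)$ with $\|b-\tilde b\|\le3\delta$ also have variances at most $C\delta$.

Apply (A1.2) with $z=C(\delta^{-1}+\log n)$, and take a union bound over corridors and over $b,\tilde b\in B_n$. We have $z/\sqrt n\le C$. We also have $\sqrt{\delta z}\le C\Lambda$, as one sees by treating $\delta\le1/\log n$ and $\delta>1/\log n$ separately. Hence, w.p.a.1,
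$$\|\mathbb G_n[\bar m(b,g_1)-\bar m(\tilde b,g_2)]\|\le C\Lambda\tag{A1.6}$$
for all $b,\tilde b\in B_n$ within $3\delta$ of each other and all nondecreasing $g_1,g_2$ within $\delta$ of a common $g\in\mathcal M$.

*Step 3. Leaving the net.* Let $b\in B_n$ be nearest to $\beta\in B$, and put
$$\Phi=\mathbb I(g(Y)-n^{-1/2}\le X'b)-\mathbb I(g(Y)+n^{-1/2}\le X'b).$$
Both $\|\bar m(\beta,g)-\bar m(b,g)\|$ and $\mathbb I(g(Y)=X'\beta)$ are at most $C\Phi$. Moreover $\sqrt n\,\mathbb E\Phi\le C$, and $|\mathbb G_n\Phi|\le C\Lambda$ by (A1.6). This bounds the zero residuals and the oscillation over all of $B\times\mathcal M$. Hence $\omega_n(\delta)\le C\Lambda$.

Now take $\delta=\delta_0$ and compare each $(\beta,g)$ with $(b,g_0)$, for $b$ in a fixed finite $\delta_0$-net of $B$. This gives $\Omega_n\le C\log^{3/4}n$ w.p.a.1. Finally, for $\delta>\delta_0$ use $\omega_n(\delta)\le2\Omega_n+\omega_n(\delta_0)$. $\square$

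**Perturbations.** Let $\mathcal D_1$ be the countable set of 1-Lipschitz functions that vanish outside $(0,1)$ and are piecewise linear with finitely many rational vertices. Let $\mathcal D_0=\{0,\phi^*\}$, where $\phi^*\ge0$ is a fixed non-zero, smooth, 1-Lipschitz function supported in $(0,1)$.

For $j\in\{0,1\}$ and $\lambda,\alpha\in(0,1]$, let $\Psi_j(\lambda,\alpha)$ consist of the functions
$$\psi(y)=\alpha\lambda\sum_k\{\phi_k(y/\lambda-2k)-\phi_k(y/\lambda-2k-1)\},\qquad\phi_k\in\mathcal D_j.$$
The sum is over the cells $[2k\lambda,(2k+2)\lambda]$ contained in $I$. Such a $\psi$ is $\alpha$-Lipschitz, is bounded by $\alpha\lambda/2$, and integrates to zero on each cell. The set $\Psi_0(\lambda,\alpha)$ has at most $e^{C/\lambda}$ elements. For an integer $L$ fixed in Lemma 3, define the set of sums
$$\Sigma(\lambda,\alpha,p)=\Psi_0(\lambda,\alpha)+\Psi_0(2^{-L}\lambda,\alpha)+\dots+\Psi_0(2^{-(p-1)L}\lambda,\alpha).$$

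For a block $\mathcal A$ of at most $n$ observations, put
$$\mu_{\mathcal A}(b,g)=n^{-1/2}\sum_{i\in\mathcal A}\{\mathbb I(g(Y_i)\le X_i'b)-\mathbb P(g(Y)\le X'b)\}.$$
A *contrast with gap $w$* is a process $G=G_0+G_1$ of the following form, with all coefficient vectors non-random and in $B_{\tau_0}$.

- For a block $\mathcal A$ of at least $n/3$ observations, either $G_0(g)=\mu_{\mathcal A}(b,g)$, or $G_0(g)=\mu_{\mathcal A}(b,g)-\mu_{\mathcal A}(\tilde b,g)$ with $\|b-\tilde b\|\ge w$.
- $G_1(g)$ is a signed sum of at most six terms of the form $\mu$, using blocks independent of $\mathcal A$.

The next three lemmas are proved in Appendix 2, under Assumption 2.

**Lemma 2.** *If $\psi\in\Psi_j(\lambda,\alpha)$ and $g,g+\psi\in\mathcal L$, then $\sup_\tau\|\beta(\tau;g+\psi)-\beta(\tau;g)\|\le C\alpha\lambda^2$.*

**Lemma 3.** *There are constants $c_2,C_2,L$ with the following property. Let $\alpha\le1$, $\lambda\le c_2$ and $n\alpha\lambda^2\ge C_2$. Let $g$ be non-random and measurable, with $\|g-g_0\|+\alpha\lambda\le\kappa$. Let $G$ be a contrast with gap $C_2\alpha\lambda$.*

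*(i) With probability at least $1-2e^{-c_2/\lambda}$,*
$$\sup_{\psi\in\Psi_1(\lambda,\alpha)}|G(g+\psi)-G(g)|>c_2\sqrt\alpha\,\log^{3/4}(n\alpha\lambda^2).$$

*(ii) If $n\alpha(2^{-(p-1)L}\lambda)^2\ge C_2$, then with probability at least $1-2pe^{-c_2/(2\lambda)}$,*
$$\max_{\psi\in\Sigma(\lambda,\alpha,p)}\{G(g+\psi)-G(g)\}>c_2\,p\sqrt\alpha.$$

**Lemma 4.** *$\log N(\epsilon,\mathcal Z_q)=O(\epsilon^{-1}(\log\log(1/\epsilon))^{-q})$ as $\epsilon\to0$.*

**Proof of Proposition 3.** We drop $\tau_0$ from the notation. Let $\Theta$ be the class in question and let $R_n$ be the rate claimed for it.

*Step 1. Four samples.* Take independent blocks $\mathcal A_0,\mathcal A_1$ of size $\lfloor n/2\rfloor$ and $\mathcal B_0,\mathcal B_1$ of size $\lceil n/2\rceil$. A subscript $jk$ refers to the sample $(\mathcal A_j,\mathcal B_k)$. Put
$$\Delta(g)=\sqrt n\sum_{j,k\in\{0,1\}}(-1)^{j+k}\hat\beta_{jk}(g).$$
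The same alternating sum is zero for any statistic $\sum_iT_{ni}(Z_i,g)$.

If an event has probability $\pi$ for one sample, it occurs for all four samples with probability at least $\pi^4$. This is the standard rectangle inequality, obtained by two applications of Cauchy–Schwarz. So for every countable $\Theta_n\subset\Theta$,
$$p_n(\Theta,t)^4\le\mathbb P\Big(\sup_{\Theta_n}\|\Delta(g)\|\le4t\Big).\tag{A1.7}$$

*Step 2. Reduction to a contrast.* For $\mathbf b=(b_{jk})\in(B_n\cap B_{\tau_0})^4$, let
$$G_{\mathbf b}(g)=\sum_{j,k}(-1)^{j+k}\{\mu_{\mathcal A_j}(b_{jk},g)+\mu_{\mathcal B_k}(b_{jk},g)\}.$$
Taking $\mathcal A=\mathcal A_0$ shows that this is a contrast with gap $\|b_{00}-b_{01}\|$.

For each class we shall choose a finite set $\mathcal C_n$ and a countable set $\mathcal F_n\ni0$ with $\Theta_n=\mathcal C_n+\mathcal F_n\subset\Theta$. We shall also choose numbers $\lambda_n\to0$, $cn^{-1/2}\le\ell_n\le n^{-1/2}\log n$ and $\delta_n$, so that the following hold.

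(a) $\|\psi\|\le\ell_n$ and $\|\beta(g+\psi)-\beta(g)\|\le C\ell_n\lambda_n$ for all $g\in\mathcal C_n$ and $\psi\in\mathcal F_n$.

(b) For the class $\Theta$, we have $\sup\|\hat{\mathcal E}\|+\omega_n(\ell_n)=O_{\mathbb P}(R_n)$ and $\omega_n(\delta_n)=o_{\mathbb P}(R_n)$. Also $R_n+\sqrt n\ell_n\lambda_n=o(\sqrt n\delta_n)$.

(c) W.p.a.1, $\sup_{\psi\in\mathcal F_n}|G_{\mathbf b}(g+\psi)-G_{\mathbf b}(g)|>cR_n$ for all $g\in\mathcal C_n$ and all $\mathbf b$ with $\|b_{00}-b_{01}\|\ge C_2\ell_n$.

Let $E_n$ be the event that $\|\hat\beta_{00}(g)-\hat\beta_{01}(g)\|\ge2C_2\ell_n$ for some $g\in\mathcal C_n$. We claim that (a)–(c) imply, for some $c>0$,
$$\mathbb P\Big(E_n,\ \sup_{\Theta_n}\|\Delta\|\le cR_n\Big)\to0.\tag{A1.8}$$

In all three cases $R_n\ge n^{-1/4}$ and $\Omega_n=O_{\mathbb P}(\log^{3/4}n)$. By (3.2), Proposition 1, (a) and (b), in each of the four samples,
$$\sqrt n\|\hat\beta(g+\psi)-\hat\beta(g)\|\le C\big\{\sqrt n\ell_n\lambda_n+\omega_n(\ell_n)+\ell_n\Omega_n+\sup\|\hat{\mathcal E}\|\big\}=o_{\mathbb P}(\sqrt n\delta_n),$$
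uniformly in $g\in\mathcal C_n$ and $\psi\in\mathcal F_n$.

Let $b_{jk}\in B_n$ be nearest to $\hat\beta_{jk}(g)$. W.p.a.1 it lies in $B_{\tau_0}$ and within $\delta_n$ of every $\hat\beta_{jk}(g+\psi)$. By (A1.3) and (b), uniformly in $g$ and $\psi$,
$$\sqrt nH(g+\psi)\{\hat\beta_{jk}(g+\psi)-\beta(g+\psi)\}=-\nu_{n,jk}(b_{jk},g+\psi)+o_{\mathbb P}(R_n).$$
The first coordinate of the alternating sum of these equations is
$$e_1'H(g+\psi)\Delta(g+\psi)=-G_{\mathbf b}(g+\psi)+o_{\mathbb P}(R_n).$$
Subtracting the case $\psi=0$ gives
$$|G_{\mathbf b}(g+\psi)-G_{\mathbf b}(g)|\le2C_0\sup_{\Theta_n}\|\Delta\|+o_{\mathbb P}(R_n).$$
On $E_n$ some $g\in\mathcal C_n$ has $\|b_{00}-b_{01}\|\ge C_2\ell_n$. Since (c) holds simultaneously over $g$ and $\mathbf b$, it applies to this random choice. This proves (A1.8).

*Step 3. Coarse perturbations for $\mathcal L$ and $\mathcal Z_q$.* Let $\gamma\le\kappa/2$ be a small constant. Put
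$$\mathcal C_n=g_0+\Sigma(n^{-1/4},\ \gamma/\log n,\ p),$$
where $p$ is the largest integer for which the finest scale is at least $n^{-1/3}$. Then $c\log n\le p\le\log n$ and $\log\#\mathcal C_n\le Cn^{1/3}$. For $g\in\mathcal C_n$, the function $g-g_0$ and all its partial sums are $\gamma$-Lipschitz and bounded by $n^{-1/4}$. Lemma 2, applied scale by scale, gives $\|\beta(g)-\beta(g_0)\|\le n^{-1/2}$.

Apply Lemma 3-(ii) to the contrast
$$G(g)=\mu_{\mathcal B_0}(\beta(g_0),g)-\mu_{\mathcal B_1}(\beta(g_0),g).$$
Since $G(g_0)=O_{\mathbb P}(1)$, w.p.a.1 some $g\in\mathcal C_n$ has $G(g)\ge c\sqrt{\log n}$. By Proposition 2-(ii) with $\delta_n=n^{-1/2}$, the first coordinate of $\hat S_{00}(g)-\hat S_{01}(g)$ is $G(g)+O_{\mathbb P}(1)$, uniformly on $\mathcal C_n$. The upper bound on the remainder in Theorem 1 now gives, w.p.a.1,
$$\max_{g\in\mathcal C_n}\sqrt n\|\hat\beta_{00}(g)-\hat\beta_{01}(g)\|\ge c\sqrt{\log n}.$$
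In the next two steps we take
$$\lambda_n=\ell_n=n^{-1/2}\log^{1/4}n,\qquad\delta_n=n^{-1/2}R_n\log\log n.$$
Then $\mathbb P(E_n)\to1$, and the last condition in (b) holds.

*Step 4. The class $\mathcal L$.* Take $\mathcal F_n=\Psi_1(\lambda_n,\gamma)$. Then $\Theta_n\subset\mathcal L$, and Lemma 2 gives (a). Theorem 1 and Proposition 2-(ii) give (b), with $\omega_n(\delta_n)=O_{\mathbb P}((\log\log\log n)^{3/4})$.

For fixed $(g,\mathbf b)$, Lemma 3-(i) gives a gain of at least $c\log^{3/4}(\gamma\sqrt{\log n})\ge cR_n$, with failure probability at most $2\exp(-c_2\sqrt n/\log^{1/4}n)$. There are at most $\exp(Cn^{1/3})$ pairs $(g,\mathbf b)$, so (c) holds. Part (i) follows from (A1.7) and (A1.8).

*Step 5. The class $\mathcal Z_q$.* Recall that $\eta_n=(\log\log n)^{-q/2}$, so that $R_n=\eta_n\log\log n$. Take $\mathcal F_n=\Sigma(\lambda_n,\gamma\eta_n^2,p)$, where $p$ is now the largest integer for which the finest scale is at least $n^{-1/2}\log^{1/8}n$. Then $c\log\log n\le p\le\log\log n$. Since $q\ge1$, all partial sums are $\gamma$-Lipschitz. So $\Theta_n\subset\mathcal L$, and Lemma 2 gives (a).

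We check that $\Theta_n\subset\mathcal Z_q$. A member of $\Psi_0(\lambda,\alpha)$ has second differences with step $t$ at most $C\alpha\min\{\lambda,t^2/\lambda\}$. Every coarse or fine component has $\alpha\le\gamma\eta_n^2$, and the scales form two geometric sequences bounded below by $n^{-1/2}$. The second differences of a member of $\Theta_n$ are therefore at most
$$C\gamma\eta_n^2\,t\min\{1,t\sqrt n\}.$$
For $1/n\le t\le1/16$, use $\eta_n^2\le(\log\log(1/t))^{-q}$. For $t<1/n$, use $t\sqrt n\le\sqrt t\le(\log\log(1/t))^{-q}$. Taking $\gamma\le1/C$ proves the inclusion.

Both $\delta=\ell_n$ and $\delta=\delta_n$ satisfy $\delta h(\delta)\le C\eta_n^2\le n\delta^2$. So Proposition 2-(i) and Section 4.2 give (b), with $\omega_n(\delta_n)=O_{\mathbb P}(\eta_n\log\log\log n)$ by (4.2).

Lemma 3-(ii) applies because $\eta_n^2\log^{1/4}n\to\infty$. It gives a gain $c_2p\sqrt\gamma\,\eta_n\ge cR_n$, and the union bound of Step 4 gives (c). Part (ii) follows.

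*Step 6. The class $\mathcal H_s$.* For a fixed $\zeta>0$, take
$$\ell_n=\zeta n^{-1/2},\qquad\lambda_n=(\ell_n/\gamma)^{1/s},\qquad\delta_n=n^{-1/2}/\log n,$$
with $\mathcal C_n=\{g_0\}$ and $\mathcal F_n=\Psi_0(\lambda_n,\ell_n/\lambda_n)$. The perturbations consist of disjoint smooth bumps of width $\lambda_n$ and amplitude $\gamma\lambda_n^s$. Hence $\Theta_n\subset\mathcal H_s$ for small $\gamma$.

Lemma 2 gives (a). Proposition 2-(i), Theorem 2-(i) and (4.1) give (b). Since $n\ell_n\lambda_n\to\infty$, Lemma 3-(ii) applies with $p=1$. Its gain is $c_2(\ell_n/\lambda_n)^{1/2}$, a constant multiple of $R_n$, where the constant depends on $\zeta$. A union bound over the $O(n^{4d})$ vectors $\mathbf b$ gives (c).

By the expansion at $g_0$, the vector $\sqrt n\{\hat\beta_{00}(g_0)-\hat\beta_{01}(g_0)\}$ has a non-degenerate normal limit. Hence $\liminf_n\mathbb P(E_n)\to1$ as $\zeta\downarrow0$. Part (iii) follows from (A1.7) and (A1.8). $\square$

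**Proof of Theorem 3.** Proposition 2-(i), applied to a single $\theta_0$, gives $\sup_\tau\|\hat S(\tau;\theta_0)\|=O_{\mathbb P}(1)$.

(i) By Proposition 2-(i) and (3.4), $\omega_n(Dn^{-1/2})=o_{\mathbb P}(1)$ for every fixed $D$. Since $\beta(\tau;\cdot)$ is Lipschitz, for every fixed $a$ we have
$$\nu_n(\tau,\beta,\hat\theta)=\hat S(\tau;\theta_0)+o_{\mathbb P}(1),$$
uniformly over $\tau$ and $\|\beta-\beta(\tau;\hat\theta)\|\le4a/(c_0\sqrt n)$. For large $a$, the hypothesis of Lemma 1 therefore holds at all $(\tau,\hat\theta)$ with probability close to one. Then (A1.3) and the Lipschitz property of $H$ give (3.6).

(ii) Take $K_0\ge e$, so that $1\le\sigma_n\le\sqrt n\delta_n$, and let $a=D\sigma_n$ with $D\ge1$. If $\|g-g_0\|\le\delta_n$, the ball in Lemma 1 lies within $CD\delta_n$ of $\beta(\tau)$. By Proposition 2-(ii), w.p.a.1, on all these balls
$$\|\nu_n\|\le\sup_\tau\|\hat S(\tau;g_0)\|+C\sigma_n(1+\log D).$$
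For large $D$ this is at most $a$ with probability close to one, and Lemma 1 applies.

(iii) Let $\lambda=\min\{\delta_n,n^{-1/3}\}$ and $K_0\ge\max\{e,C_2,1/\kappa\}$. Then $n\kappa\lambda^2\ge C_2$ and $\log^{3/4}(n\kappa\lambda^2)\ge\sigma_n/2$. Apply Lemma 3-(i) to the full sample, with $g=g_0$ and $\alpha=\kappa$, and take a union bound over $b\in B_n\cap B_{\tau_0}$.

Let $b$ be the net point nearest to $\hat\beta(\tau_0;g_0)$. W.p.a.1 some $\psi\in\Psi_1(\lambda,\kappa)$ satisfies
$$\|\nu_n(\tau_0,b,g_0+\psi)-\nu_n(\tau_0,b,g_0)\|>c_3\sigma_n,\qquad c_3=c_2\sqrt\kappa/2.$$
Let $\hat g=g_0+\psi$ for the first such $\psi$ in a fixed enumeration, and let $\hat g=g_0$ if there is none. Then $\hat g\in\mathcal L$ and $\|\hat g-g_0\|\le\lambda\le\delta_n$. By Lemma 2, $\sup_\tau\sqrt n\|\beta(\tau;\hat g)-\beta(\tau)\|\le Cn^{-1/6}$.

Put $D=c\sigma_n$ and suppose that $D\ge1$. Consider the event that $\sqrt n\|\hat\beta(\tau_0;\hat g)-\hat\beta(\tau_0;g_0)\|\le D$. On this event, outside a set of vanishing probability, three bounds hold.

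- The vectors $\sqrt nH(\tau_0;g)\{\hat\beta(\tau_0;g)-\beta(\tau_0;g)\}$ at $g=\hat g$ and $g=g_0$ differ by at most $CD$. This uses Proposition 1 and the bound from Lemma 2.
- The errors in (A1.3), with $a=C\log^{3/4}n$, are at most $C$.
- Replacing each $\hat\beta$ by $b$ inside $\nu_n$ costs at most $\omega_n(2D/\sqrt n)\le CD$.

Together they give $c_3\sigma_n\le CD$, with $C$ independent of $c$ and $K_0$. This is impossible when $c<c_3/C$. Choose such a $c$, and then enlarge $K_0$ so that $c\log^{3/4}K_0\ge1$. $\square$

## Appendix 2. Proofs of intermediary lemmas

**Proof of Lemma 2.** Since $\dot F$ is Lipschitz, (A1.4) gives, uniformly in $\beta\in B$,
$$M(\tau,\beta,g+\psi)-M(\tau,\beta,g)=-\int_I\dot F(y,\beta-g(y)e_1)e_1\,\psi(y)\,dy+O(\alpha^2\lambda^2).$$
The factor multiplying $\psi$ is Lipschitz in $y$, because $g$ is. As $\psi$ integrates to zero on each cell, the integral is $O(\lambda\cdot\alpha\lambda)$. Now apply (A1.5). $\square$

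**Proof of Lemma 3.** Write $\ell=\alpha\lambda$ and $U=X'b-g(Y)$.

*Step 1. A region where only one surface matters.* Choose affinely independent points $v^1,\dots,v^d$ with $f(y^l,v^l)>0$, where $x^l=(1,v^{l\prime})'$ and $y^l=x^{l\prime}\beta(\tau_0)$. The vectors $x^l$ span $\mathbb R^d$. So there are $\rho,c_4>0$ with two properties.

- $f(y,v)\ge c_4$ whenever $|y-y^l|\le\rho$ and $\|v-v^l\|\le\rho$.
- For every unit vector $w$ there is an $l$ such that $|x'w|\ge c_4$ throughout the ball $O_l=\{v:\|v-v^l\|\le\rho\}$.

Choose $l$ for the direction of $b-\tilde b$, or take $l=1$ if $G_0$ has a single term. For $|y-y^l|\le\rho_1$ and $|t|\le\rho_1$,
$$|x^{l\prime}b-g(y)-t|\le Cr+\kappa+2\rho_1.$$
If $r$, $\kappa$ and $\rho_1$ are small enough, the hyperplane $\{v:x'b=g(y)+t\}$ passes within $\rho/2$ of $v^l$. The sub-density of $(Y,U)$ on the event $\{V\in O_l\}$ is then at least a constant $c_5>0$ on this rectangle of values $(y,t)$. None of these constants depends on $g$, $b$ or $\tilde b$.

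Let $\chi_\psi(Z)$ be the uncentred summand of $\sqrt n\{G_0(g+\psi)-G_0(g)\}$, and take $C_2\ge\max\{1,3/c_4\}$. If $V\in O_l$ and $|U|\le\ell$, then $|X'\tilde b-g(Y)|\ge2\ell$. The indicator at $\tilde b$, when present, is then unaffected by $\psi$, and
$$\chi_\psi(Z)=\mathbb I(\psi(Y)\le U)-\mathbb I(0\le U).\tag{A2.1}$$
Moreover, all the $\chi_\psi$ vanish outside one set $\mathcal N$ of probability at most $C\ell$. This probability is at most $1/2$ when $c_2$ is small.

*Step 2. The expected gain.* For $j\in\{0,1\}$, put
$$W_j^\pm=\sup_{\psi\in\Psi_j(\lambda,\alpha)}\pm\{G(g+\psi)-G(g)\}.$$
By Jensen's inequality, dropping $G_1$ does not increase the means of these variables. With independent copies $\tilde Z_i$, symmetrisation then gives
$$\mathbb EW_j^++\mathbb EW_j^-\ge n^{-1/2}\,\mathbb E\sup_\psi\sum_{i\in\mathcal A}\varepsilon_i\{\chi_\psi(Z_i)-\chi_\psi(\tilde Z_i)\}.\tag{A2.2}$$

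Let $\Diamond=\{(y,t):|t|\le\min(y,1-y)\}$, and let $\Diamond_k$ be its image under $(y,t)\mapsto((2k+y)\lambda,\ell t)$. At least $c/\lambda$ of the $\Diamond_k$ lie in the rectangle of Step 1.

Retain the index $i$ only if $\tilde Z_i\notin\mathcal N$, $V_i\in O_l$, and $(Y_i,U_i)$ lies in one of these diamonds. Thin the retained indices independently, keeping each with probability $c_5$ divided by the sub-density at $(Y_i,U_i)$. Given their number, the points kept in a diamond are i.i.d. uniform. That number is binomial with mean at least $cn\alpha\lambda^2$.

Averaging over the signs of the discarded indices does not increase the right side of (A2.2). By (A2.1), the remaining supremum splits into a sum over diamonds. A diamond holding $k$ points contributes
$$u_j(k)=\mathbb E\sup_{\phi\in\mathcal D_j}\sum_{i\le k}\varepsilon_i\{\mathbb I(\phi(y_i)\le t_i)-\mathbb I(0\le t_i)\}\ge0,$$
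where the $(y_i,t_i)$ are uniform on $\Diamond$. Khintchine's inequality gives $u_0(k)\ge c\sqrt k$.

Next we show that $u_1(k)\ge u(k)$. The map $(y,t)\mapsto(y+t,\,1-y+t)$ sends $\Diamond$ onto the unit square. Under it, the coordinatewise order corresponds to $(\tilde y,\tilde t)\succeq(y,t)$ if and only if $\tilde t-t\ge|\tilde y-y|$. Given an upper set $A$, define on $[0,1]$
$$\phi(y)=\min\Big\{y,\ 1-y,\ \min_{i:(y_i,t_i)\in A}(t_i+|y-y_i|)\Big\}.$$
This function is 1-Lipschitz and vanishes at $0$ and $1$. Almost surely, $\phi(y_i)\le t_i$ exactly for the sample points in $A$. This stays true when the generating points are moved slightly down in the order to rational points of $\Diamond$, which puts $\phi$ in $\mathcal D_1$. The terms $\varepsilon_i\mathbb I(0\le t_i)$ have mean zero, so $u_1(k)\ge u(k)$.

If $C_2$ is large, each diamond holds at least half its expected number of points with probability at least $1/2$. Since $n^{-1/2}\lambda^{-1}(n\alpha\lambda^2)^{1/2}=\sqrt\alpha$, (A1.1) yields
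$$\mathbb EW_1^++\mathbb EW_1^-\ge c\sqrt\alpha\log^{3/4}(n\alpha\lambda^2),\qquad\mathbb EW_0^++\mathbb EW_0^-\ge c\sqrt\alpha.$$

For $\psi\in\Psi_0(\lambda,\alpha)$, each cell affects only the observations whose $Y_i$ lies in it. Thus $G(g+\psi)-G(g)=\sum_k\mathbb I(\phi_k=\phi^*)\,\xi_k$ for centred variables $\xi_k$. It follows that $\mathbb EW_0^+=\mathbb EW_0^-=\frac12\sum_k\mathbb E|\xi_k|$.

*Step 3. Concentration.* Apply (A1.2) to $W_0^+$ and to whichever of $W_1^\pm$ has the larger mean. Here $\bar v\le C\alpha\lambda$ and $\bar a\le Cn^{-1/2}\le C\sqrt\alpha\,\lambda$. With $z=c_2/\lambda$, the deviation term is at most $C\sqrt\alpha(\sqrt{c_2}+c_2)$. For small $c_2$ this proves (i). It also proves
$$\mathbb P(W_0^+\le c_2\sqrt\alpha)\le2e^{-c_2/\lambda}.\tag{A2.3}$$

*Step 4. Several scales.* Let $\lambda^{(j)}=2^{-(j-1)L}\lambda$. The number of possible sums over the first $j-1$ scales is at most $\exp(C2^{-L}/\lambda^{(j)})$. Fix $L$ so that $C2^{-L}\le c_2/2$.

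For each $j\le p$, apply (A2.3) at scale $\lambda^{(j)}$ to $g$ plus each of these partial sums. All these functions are within $\kappa$ of $g_0$. Outside an event of probability $2pe^{-c_2/(2\lambda)}$, every partial sum can be extended by one more scale with a gain exceeding $c_2\sqrt\alpha$. Adding the $p$ gains proves (ii). $\square$

**Proof of Lemma 4.** For $g\in\mathcal Z_q$, let $\psi_j$ be the linear interpolant of $g-g_0$ on the grid of mesh $2^{-j}$. For $j\ge4$, the difference $\psi_j-\psi_{j-1}$ is a sum of $O(2^j)$ tent functions with disjoint supports. Up to sign, their heights are half second differences, so they are bounded by $\epsilon_j=2^{-j}(\log\log2^j)^{-q}$. Note that $c\le\epsilon_{j+1}/\epsilon_j\le1/2$.

Discard the levels above $J$. Round the heights at each level $j\le J$ to multiples of $2^{j-J}\epsilon_J$, and round the nodal values of $\psi_3$ to multiples of $\epsilon_J$. The total uniform error is at most $C\epsilon_J$. The logarithm of the number of resulting functions is at most
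$$CJ+C\sum_{j\le J}2^j(1+J-j)\le C2^J\le C\epsilon_J^{-1}(\log\log(1/\epsilon_J))^{-q}.\qquad\square$$
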